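# The Power of a Small Perturbation

Claude

*Autonomous unpublished manuscript*

## Robust certification of nearly all quantum states in every ball with adaptive single-qubit measurements

**Abstract.** State certification asks whether an unknown $n$-qubit state is close to a known pure target. Few-qubit measurements solve this problem with constant robustness for Haar-typical targets, whereas the known guarantee for arbitrary targets decays with $n$. We extend the former result to typical targets in the neighborhood of any state.

For every pure state $\psi_0$ and every $\sigma\in(0,1]$, all but an $\exp(-\Omega(2^{n/5}))$ fraction of the pure targets within trace distance $\sigma$ of $\psi_0$ can be certified with robustness $\Omega(\sigma^2)$ by adaptive single-qubit measurements. If one joint measurement on $k\le n/100$ qubits is allowed, the robustness is at least $\sigma^2/2-O(2^{-k/30})$. The tests access the target through the oracle of Gupta, He, and O'Donnell, and are not told $\psi_0$. The case $\sigma=1$ recovers the robustness $1/2-o(1)$ of Coladangelo, Li, Slote, and Wu, with $k$ growing arbitrarily slowly and a doubly exponentially small exceptional set. For each fixed $\sigma<1$, we exhibit a ball in which nearly all targets require exponentially many copies when measured in non-adaptive product bases.

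## 1 Introduction

In *quantum state certification*, we receive copies of an unknown $n$-qubit lab state $\rho$ and must decide whether it has high fidelity with a known pure target $\psi$. Projecting onto $\psi$ would settle the matter, but this can be as hard as preparing $\psi$. Huang, Preskill, and Soleimanifar [HPS25] discovered that single-qubit measurements are enough for almost all targets. Gupta, He, and O'Donnell (GHO) [GHO26] then handled every target by choosing the measurements adaptively.

**Robust certification.** Call a one-copy test *$c$-robust* for $\psi$ if it accepts $\psi$ with certainty and rejects every $\rho$ with probability at least $c(1-\langle\psi|\rho|\psi\rangle)$. This parameter governs both the number of copies needed and the preparation error that can be tolerated. The GHO test is $1/n$-robust.

Coladangelo, Li, Slote, and Wu [CLSW26] achieved robustness $1/2-o(1)$ for all but an $O(2^{-n})$ fraction of targets, using single-qubit measurements and one $O(\log n)$-qubit measurement. Coladangelo, Li, and Slote [CLS26] and Du et al. [DLH+26] later obtained constant robustness for Haar-typical targets with single-qubit measurements alone. Cao and Bai [CB26] determined the optimal dependence on $n$ of the copy complexity for such targets under product measurements.

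**Beyond Haar-typical targets.** Typicality is a serious restriction, and [CLSW26] asks how to move past it. Consider the trace-distance ball of pure states
$$\mathrm{Ball}(\psi_0,\sigma)=\{\psi:\ |\langle\psi_0|\psi\rangle|^2\ge1-\sigma^2\}.$$
Its Haar measure is $\sigma^{2(2^n-1)}$. Even for $\sigma=0.99$, it could lie entirely inside the exceptional sets of the results above. In the spirit of smoothed analysis [ST04], we ask:

> *Does a small random perturbation make every target robustly certifiable with single-qubit measurements?*

### 1.1 Main results

We show that it does. Fractions of a ball always refer to the Haar measure conditioned on that ball, and all implicit constants are absolute.

**Theorem 1 (Robustness in every ball with one few-qubit measurement).** For $1\le k\le n/100$ there is an algorithm with the following guarantee. Let $\psi_0$ be any pure $n$-qubit state and let $\sigma\in(0,1]$. For all but an $\exp(-\Omega(2^{n/5}))$ fraction of targets $\psi\in\mathrm{Ball}(\psi_0,\sigma)$, given oracle access to $\psi$ (Definition 1) and one copy of any mixed state $\rho$, the algorithm:

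- (Completeness) accepts with probability at least $\langle\psi|\rho|\psi\rangle$;
- (Soundness) rejects with probability at least $\big(\sigma^2/2-O(2^{-k/30})\big)\big(1-\langle\psi|\rho|\psi\rangle\big)$.

It makes $n-k$ adaptive single-qubit measurements, one $k$-qubit measurement, and $O(n+4^k)$ queries. It is given neither $\psi_0$ nor $\sigma$.

At $\sigma=1$ the ball is the whole state space. We then get the robustness $1/2-o(1)$ of [CLSW26, Theorem 1] for any $k\to\infty$, and the exceptional fraction becomes doubly exponentially small. The main gain is that $\sigma$ may be small and $\psi_0$ arbitrary. The price is adaptivity and a stronger oracle.

The joint measurement can be removed at the cost of a constant factor.

**Theorem 2 (Robustness in every ball with only single-qubit measurements).** There are a constant $c>0$ and an algorithm with the following guarantee. Let $\psi_0$ be any pure $n$-qubit state and let $\sigma\in(0,1]$. Given $\sigma$ and oracle access to the target (Definition 1), the algorithm is $c\sigma^2$-robust for all but an $\exp(-\Omega(2^{n/5}))$ fraction of targets in $\mathrm{Ball}(\psi_0,\sigma)$. It makes only adaptive single-qubit measurements and $O(n)$ queries, and it is not given $\psi_0$.

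Repetition and the multiplicative Chernoff bound give a copy complexity that does not depend on $n$.

**Corollary 1.** For the targets and access model of Theorem 2, adaptive single-qubit measurements on $O(\sigma^{-2}\epsilon^{-1}\log(1/\delta))$ copies distinguish fidelity at least $1-c\sigma^2\epsilon/2$ from fidelity at most $1-\epsilon$, with error probability at most $\delta$.

These results cannot be obtained by a sharper analysis of the earlier robust tests.

**Proposition 1 (Adaptivity is necessary).** Fix $\sigma\in(0,1)$ and let $n$ be a large multiple of $3$. There is a state $\psi_0$ such that all but an $\exp(-2^{\Omega(n)})$ fraction of $\psi\in\mathrm{Ball}(\psi_0,\sigma)$ admit a pure state $\phi$ with the following properties.

- The infidelity between $\phi$ and $\psi$ is $4\sigma^2(1-\sigma^2)+o(1)$.
- Measuring at least $5n/6$ qubits in any product basis, and then the rest arbitrarily, distinguishes $\phi$ from $\psi$ with advantage $2^{-\Omega(n)}$.

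The tests of [HPS25, CLSW26, CLS26, DLH+26, CB26] all measure each copy in this way. They therefore need exponentially many copies for nearly every target in this ball. The proof is in Appendix A.

### 1.2 Our state certification tests

Both tests measure all but the last $k$ qubits one at a time. Each axis is *uniformly random among the axes along which the conditional target gives a nearly unbiased outcome*. The first test then projects the last $k$ qubits onto the conditional target.

The second test takes $k=O(\log(2/\sigma))$ and flips a coin. It either runs GHO on the last $k$ qubits, or continues with nearly unbiased measurements until a single randomly chosen qubit remains to be checked.

### 1.3 Proof ideas

A typical target in the ball is very close to $y+\sigma g$, where $y=\sqrt{1-\sigma^2}\,\psi_0$ and $g$ is Gaussian. In a fixed product basis, $y$ may be concentrated on exponentially few of the outcomes, and then it hardly interferes with $g$. Nearly unbiased measurements spread $y$ evenly over the outcomes, so that $g$ can act like the reference beam of a hologram.

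Suppose a lab state $\phi\perp\psi$ passes the test. After outcomes $v$, its conditional vector is then roughly $f(v)\psi_v$, for a scalar function $f$ of mean nearly zero. Because the axes are random, about half of the squared norm of the family $f(v)g_v$, or more, is orthogonal to the conditional vectors of every state. This orthogonal part has inner product $\Omega(\sigma)$ with $f(v)\psi_v$, which forces a rejection probability $\Omega(\sigma^2)$.

Two difficulties remain. The axes depend on $g$, so we couple the test to one whose axes do not. Also, standard matrix concentration loses a factor $\sqrt n$, which would force $k=\Omega(\log n)$. We avoid this loss by showing that the relevant variance matrices have few large eigenvalues.

### 1.4 Discussion and future work

**The dependence on $\sigma$.** For fixed $\sigma<1$, the value $\sigma^2/2$ is tight for our first test (Remark 1). We do not prove that it is optimal among all tests. However, a large enough constant-factor improvement would certify the center itself.

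Indeed, suppose some $\psi\in\mathrm{Ball}(\psi_0,\sigma)$ has a $25\sigma^2$-robust test, so that $\sigma\le1/5$. Apply the triangle inequality for the square root of infidelity. States with fidelity at least $1-\sigma^2$ with $\psi_0$ are rejected with probability at most $4\sigma^2$, while those with fidelity at most $1/2$ are rejected with probability at least $6\sigma^2$.

**Simpler perturbations.** Typical states in a ball of constant radius still have exponential complexity. It would be interesting to replace our perturbation by one generated by a shallow random circuit.

### 1.5 Access model

We use the oracle of [GHO26].

**Definition 1.** A query is a tensor product $\Gamma$ of single-qubit projectors, with identity factors allowed. The oracle returns $\langle\psi|\Gamma|\psi\rangle$.

A conditional Bloch vector costs $O(1)$ queries, and a conditional $k$-qubit state costs $4^k$. This is a more demanding requirement than the two-basis amplitude oracle of [CLSW26]. We do not claim that it can be simulated efficiently for typical targets.

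### 1.6 Additional related work

Comparing conditional states is the approach of [HPS25], and Du et al. [DLH+26] do so in random Pauli bases. Flattening a state by adaptive unbiased measurements comes from [GHO26], who note a related construction in [ZZJ20]. Li and Zhu [LZ25] randomize between Schmidt bases and bases unbiased to them. Treating a low-complexity part separately by a net argument also appears in [CLS26]. For $\sigma=1$, the multi-copy protocol of [CB26] tolerates any infidelity ratio below $2/3$, which is a better constant than ours.

## 2 Robust certification with one few-qubit measurement

We write $a\lesssim b$ for $a=O(b)$, and $\tau$ for the normalized trace. Logarithms are in base $2$. Set $N=2^n$, $K=2^k$, and $r=n-k$. The Pauli matrices are $O_1,O_2,O_3$, and $|P|$ is the weight of a Pauli string $P$.

### 2.1 The test

For $a\in\mathbb R^3$ and $\eta\in(0,1)$, let $\beta_\eta(a)$ be the uniform distribution on the band $\{u\in S^2:|u\cdot a|\le\eta\}$. Put $\eta_t=2^{-t/20}$.

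1. For $t=n,n-1,\dots,k+1$, consider the first of the $t$ unmeasured qubits. Compute its Bloch vector $a$ in the target conditioned on the outcomes so far. Draw $u\sim\beta_{\eta_t}(a)$, and measure this qubit of $\rho$ in the basis with Bloch vectors $\pm u$.
2. On the last $k$ qubits, measure the projector onto the conditional target. Accept if the projection succeeds.

Since $\eta_t<1$, the conditional target is always defined.

### 2.2 Proof of robustness

The rejection operator lies between $0$ and $I$ and annihilates $\psi$. This proves completeness, and it reduces soundness to pure lab states $\phi\perp\psi$. We may assume that $k$ exceeds a large absolute constant, since otherwise the soundness claim is vacuous.

#### Measurements along random bands

**Lemma 1.** The distribution $\beta_\eta(a)$ is symmetric under $u\mapsto-u$. The matrix $C=\mathbf E\,uu^T$ has eigenvalues $c_1=c_2\in[\frac13,\frac12]$ and $c_3\in[0,\frac13]$. Moreover,
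$$d_{\rm TV}(\beta_\eta(a),\beta_\eta(a'))\le2|a-a'|/\eta .$$

*Proof.* The band is invariant under rotations about $a$, and the coordinate along $a$ is uniform on a symmetric subinterval of $[-1,1]$. Together with $\operatorname{tr}C=1$, this gives the eigenvalues.

Let $\delta=|a-a'|$, which we may assume is less than $\eta$. The symmetric difference of the two bands lies in $\{\eta-\delta\le|u\cdot a|\le\eta+\delta\}$. For $u$ uniform on the sphere, $|u\cdot a|$ is uniform on $[0,|a|]$. So this set has at most $2\delta/\eta$ times the area of the first band, and that ratio bounds the total variation distance. ∎

A *node* of depth $j$ is a sequence $v=(u_1,\dots,u_j)$ of unit Bloch vectors. Let $|v\rangle$ be the corresponding product vector, with a fixed choice of phases. A *band process* is a distribution $\mu$ on nodes in which each $u_i$, given its predecessors, has some law $\beta_\eta(a)$. We write $\mathbf E_v$ for expectation under $\mu$.

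For $x\in\mathbb C^N$ and $t=n-j$, define
$$x_v=2^{j/2}(\langle v|\otimes I)x\in\mathbb C^{2^t}.$$
The symmetry of the bands gives $2^j\,\mathbf E_v|v\rangle\langle v|=I$. Hence $J:x\mapsto(x_v)_v$ is an isometry into $L^2(\mu;\mathbb C^{2^t})$.

If we measure a state $\phi$ along axes drawn from these bands, the outcome $v$ has law $\|\phi_v\|^2d\mu(v)$. The largest mean that a lab state can give to a function $F\ge0$ is therefore
$$\Lambda(F)=\sup_{\|\phi\|=1}\mathbf E_v\|\phi_v\|^2F(v).$$

For $f\in L^2(\mu)$, let $D_f=2^j\,\mathbf E_vf(v)|v\rangle\langle v|$. Let $M$ and $M'$ be the positive finite-rank operators on $L^2(\mu)$ with kernels $2^j|\langle v|w\rangle|^2$ and $2^j\langle v|w\rangle^2$, respectively.

**Lemma 2.** Every band process of depth $j$ satisfies the following.

(a) $\mathbf E_v\|x_v\|^4\le(3/2)^j\|x\|^4$. Consequently, $\Lambda(\|x_v\|^2)\le(3/2)^j\|x\|^2$.

(b) $\sum_P2^{|P|}|\tau(PD_f)|^2\le\|f\|^2$. Consequently, $\langle f,Mf\rangle\le\frac12\|f\|^2+\frac12|\mathbf E_vf|^2$.

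(c) $\|M\|,\|M'\|\le1$, and $\operatorname{tr}M^{15},\operatorname{tr}M'^{15}\le1.01^j$.

*Proof.* (a) One step multiplies $\|x_v\|^2$ by $1+u\cdot b$, where $b$ is a Bloch vector. By Lemma 1, $\mathbf E(1+u\cdot b)^2\le3/2$. The second claim follows by Cauchy–Schwarz.

(b) For a $j$-qubit operator $H$, put $q_j(H)=\sum_P2^{-|P|}|\tau(PH)|^2$. We claim that $\mathbf E_v|\langle v|H|v\rangle|^2\le q_j(H)$. Write $H=I\otimes H_0+\sum_iO_i\otimes H_i$. Conditioning on the first axis $u$ and using induction bounds the left side by
$$\mathbf E_u\,q_{j-1}\Big(H_0+\sum_iu^{(i)}H_i\Big)\le q_{j-1}(H_0)+\frac12\sum_iq_{j-1}(H_i)=q_j(H).$$
Here $u^{(i)}$ are the coordinates of $u$, and we used $\mathbf Eu=0$ and $C\preceq I/2$.

It follows that $|\tau(H^\dagger D_f)|\le\|f\|\,q_j(H)^{1/2}$. Taking $H=\sum_P2^{|P|}\tau(PD_f)P$ proves the first claim. The second follows from $\langle f,Mf\rangle=\tau(D_f^\dagger D_f)$ and $\tau(D_f)=\mathbf E_vf$.

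(c) We follow King's multiplicativity argument [Kin03]. Put $z_u=\sqrt2\,|u\rangle\otimes\overline{|u\rangle}$ in the case of $M$, and $z_u=\sqrt2\,|u\rangle\otimes|u\rangle$ in the case of $M'$. Each operator is the Gram operator of the vectors $\bigotimes_iz_{u_i}$. It thus has the same nonzero spectrum as
$$S=\mathbf E_v\bigotimes_iz_{u_i}z_{u_i}^\dagger=\mathbf E_u\big[z_uz_u^\dagger\otimes S_u\big],$$
where $S_u$ is the corresponding matrix for the process conditioned on $u_1=u$.

After a rotation diagonalizing $C$, the matrix $\mathbf E z_uz_u^\dagger$ is diagonal in the Bell basis. Its eigenvalues are $(1,c_1,c_2,c_3)$ in the first case and $(0,1-c_1,1-c_2,1-c_3)$ in the second. In either list, no entry exceeds $1$ and at most one exceeds $2/3$.

By Carathéodory's theorem, we may take $u$ to have finite support without changing $S$ or $\mathbf Ez_uz_u^\dagger$. Let $G$ be the Gram matrix of the vectors $\sqrt{\Pr[u]}\,z_u$. The Lieb–Thirring inequality [LT76] states that $\operatorname{tr}(AB)^p\le\operatorname{tr}A^pB^p$ for $A,B\succeq0$ and integers $p\ge1$. It gives
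$$\operatorname{tr}S^p=\operatorname{tr}\Big((G\otimes I)\bigoplus_uS_u\Big)^p\le\sum_u(G^p)_{uu}\operatorname{tr}S_u^p\le\big(1+3(2/3)^p\big)\max_u\operatorname{tr}S_u^p .$$
By induction, $\operatorname{tr}S^p\le(1+3(2/3)^p)^j$. Now take $p=15$ and $p\to\infty$. ∎

#### Dimension-free Gaussian estimates

We use three standard facts.

- *Gaussian concentration* [Led01]. An $s$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $\lambda$ with probability at most $2e^{-\Omega(\lambda^2/s^2)}$.
- *The Maurey–Pisier inequality* [Pis86]. Let $g,g'$ be i.i.d. centered Gaussian vectors, and let $\Phi$ be a smooth matrix-valued map whose derivative has polynomial growth. Then $\mathbf E\|\Phi(g)-\mathbf E\Phi(g)\|\le\frac\pi2\mathbf E\|d\Phi_g(g')\|$.
- *The noncommutative Khintchine inequality* [Buc01]. Let the matrix $Y$ depend linearly on a standard complex Gaussian vector, and put $V_1=\mathbf EY^\dagger Y$ and $V_2=\mathbf EYY^\dagger$. For integers $p\ge1$, we have $(\mathbf E\operatorname{tr}(Y^\dagger Y)^p)^{1/2p}\lesssim\sqrt p\,\max_i(\operatorname{tr}V_i^p)^{1/2p}$.

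**Lemma 3.** For such a $Y$, suppose that $\|V_i\|\le1$ and $\operatorname{tr}V_i^{15}\le L$ for $i=1,2$, where $L\ge2$. Suppose also that $\mathbf E|\langle x',Yx\rangle|^2\le s^2$ for all unit vectors $x,x'$. Then
$$\mathbf E\|Y\|\lesssim\min\{\sqrt{\log L},\ 1+sL\}.$$

*Proof.* Khintchine with $p=15+\lceil\log L\rceil$ gives the first bound.

For the second, let $\Pi_i$ project onto the eigenvalues of $V_i$ above $1/p$. Its rank is at most $d=Lp^{15}\lesssim L^2$. Decompose
$$Y=Y\Pi_1+\Pi_2Y\Pi_1^\perp+\Pi_2^\perp Y\Pi_1^\perp .$$
The variance matrices of the last term are dominated by $\Pi_i^\perp V_i$. Khintchine bounds its expected norm by $O(\sqrt p\,(Lp^{15-p})^{1/2p})=O(1)$.

For the first term, take a $1/2$-net of the unit sphere in the range of $\Pi_1$, of size at most $5^{2d}$. For each net point $x$, the variable $\|Yx\|$ has mean at most $1$ and is $s$-Lipschitz. Concentration and a union bound give $\mathbf E\|Y\Pi_1\|\lesssim1+s\sqrt d$. The same argument bounds $\|Y^\dagger\Pi_2\|$, and hence the middle term. ∎

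Let $g,g'\in\mathbb C^N$ be independent with i.i.d. $\mathcal{CN}(0,1/N)$ entries. At depth $n-t$,
$$\mathbf E\,g_vg_w^\dagger=2^{-t}\langle v|w\rangle I.\tag{1}$$
The next lemma says that no lab state, even one depending on $g$, can steer much probability towards nodes at which $g_v$ is atypical.

**Lemma 4.** Fix a band process of depth $j=n-t$, with $t\ge1$. Let $F_v:\mathbb C^{2^t}\to[0,\infty)$ be fixed $1$-Lipschitz functions with $\mathbf E_gF_v(g_v)\le b$ for every $v$. Then
$$\mathbf E_g\,\Lambda(F_v(g_v))\le b+O(\sqrt t\,2^{-t/2}).$$
In addition, $\mathbf E_g\,\Lambda(\|g_v\|^2)\lesssim1$.

*Proof.* Fix vectors $z_v\in\mathbb C^{2^t}$ and put $A^2=\Lambda(\|z_v\|^2)$. Let $Y=J^\dagger\langle z_v,g'_v\rangle J$, where the middle factor acts by pointwise multiplication. By (1), its variance matrices satisfy
$$\langle\phi,V_1\phi\rangle=2^{-t}\,\mathbf E_{v,w}\,2^j|\langle v|w\rangle|^2\,\langle\bar z_v\otimes\phi_v,\bar z_w\otimes\phi_w\rangle,$$
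$$\langle\phi,V_2\phi\rangle=2^{-t}\,\mathbf E_{v,w}\,2^j\langle v|w\rangle^2\,\langle z_v\otimes\phi_v,z_w\otimes\phi_w\rangle.$$
Thus $2^tV_1$ and $2^tV_2$ are $M\otimes I_{4^t}$ and $M'\otimes I_{4^t}$ conjugated by maps of norm $A$.

For unit $\phi,\phi'$, we have $\langle\phi',Y\phi\rangle=\mathbf E_v\langle\phi'_v,\phi_v\rangle\langle z_v,g'_v\rangle$. By Cauchy–Schwarz and Lemma 2(a), this linear functional of $g'$ has norm at most $(3/2)^{j/2}A$. Its variance is therefore at most $A^22^{-t}(3/4)^j$.

So Lemma 3 applies to $2^{t/2}Y/A$, with $L=4^t1.01^j$ and $s=(3/4)^{j/2}$. If $t\le n/100$, then $sL\le1$. Otherwise, $\log L\lesssim t$. In both cases,
$$\mathbf E_{g'}\|Y\|\lesssim A\sqrt t\,2^{-t/2}.\tag{2}$$

By mollification we may assume that the $F_v$ are smooth. Put $\Phi(g)=J^\dagger F_v(g_v)J$. Then $\|\Phi(g)\|=\Lambda(F_v(g_v))$ and $\mathbf E\Phi\preceq bI$. The derivative $d\Phi_g(g')$ equals $(Y+Y^\dagger)/2$ with $z_v=\nabla F_v(g_v)$, for which $A\le1$. Maurey–Pisier and (2) give the first claim.

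For $F_v(x)=\|x\|^2$, the same argument gives
$$\mathbf E\Lambda(\|g_v\|^2)\le1+O\big((\mathbf E\Lambda(\|g_v\|^2))^{1/2}\big).$$
The expectation is finite by Lemma 2(a), so it is $O(1)$. ∎

At depth $r$, define $T_x:L^2(\mu)\to\mathbb C^N$ by
$$T_xf=J^\dagger\big(f(v)x_v\big)_v=(D_f\otimes I)x.$$
Its adjoint is $T_x^\dagger\phi=(\langle x_v,\phi_v\rangle)_v$, so $\|T_x\|^2\le\Lambda(\|x_v\|^2)$. By Lemma 2(a) and (1),
$$\|D_f\|\le(3/2)^{r/2}\|f\|,\qquad\mathbf E\,T_g^\dagger T_g=M,\qquad\mathbf E\,T_gT_g^\dagger=I/K.\tag{3}$$

**Lemma 5.** Fix a band process of depth $r=n-k$, with $k\le n/100$.

(a) $\mathbf E\|T_g^\dagger T_g-M\|\lesssim K^{-1/4}$.

(b) Let $W=J^\dagger W_vJ$ for fixed matrices $0\preceq W_v\preceq I$ with $\tau(W_v)\le b$. Then $\mathbf E\|T_g^\dagger WT_g\|\le b+O(K^{-1/4})$.

*Proof.* In (b), the normalized partial trace of $W$ over the last $k$ qubits is at most $bI$. Hence $\mathbf E\,T_g^\dagger WT_g\preceq bM\preceq bI$. Both claims therefore follow if we show, for any fixed $0\preceq W\preceq I$, that
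$$\mathbf E\big\|T_g^\dagger WT_g-\mathbf E\,T_g^\dagger WT_g\big\|\lesssim K^{-1/4}.\tag{4}$$
Let $\Pi$ project onto the eigenvalues of $M$ above $1/K$. Its rank $d$ is at most $K^{15}1.01^r$. The assumption $k\le n/100$ gives
$$K^{16}\,1.01^r\,(3/4)^{r/2}\le1.\tag{5}$$

*Small eigenvalues.* Fix $g$, put $A^2=\Lambda(\|g_v\|^2)$, and consider $Y=T_{g'}\Pi^\perp T_g^\dagger$. By (3), $V_1=T_g\Pi^\perp M\Pi^\perp T_g^\dagger$. So $\|V_1\|\le A^2/K$ and $\operatorname{tr}V_1^{15}\le A^{30}1.01^r$.

Again by (3), $\|V_2\|\le A^2/K$. Writing $\Pi^\perp=I-\Pi$ also shows that $V_2\preceq2V'+2V''$, where
$$V'=\mathbf E_{g'}T_{g'}T_g^\dagger T_gT_{g'}^\dagger,\qquad V''=A^2\,\mathbf E_{g'}T_{g'}\Pi T_{g'}^\dagger .$$
By (1), $KV'$ is $M'\otimes I_{K^2}$ conjugated by the map $\phi\mapsto(g_v\otimes\phi_v)_v$, which has norm $A$. The matrix $V''$ has norm at most $A^2/K$ and trace $A^2\operatorname{tr}(\Pi M)\le A^2d$.

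Finally, for unit $\phi,\phi'$ we have $\langle\phi',Y\phi\rangle=\langle\phi',(D_f\otimes I)g'\rangle$, where $f=\Pi^\perp T_g^\dagger\phi$ has norm at most $A$. By (3), the variance is at most $(A^2/K)(3/4)^r$.

Thus Lemma 3 applies to $\sqrt K\,Y/A$, with $L=4^{15}K^{16}1.01^r$ and $s=(3/4)^{r/2}$. By (5), it gives $\mathbf E_{g'}\|Y\|\lesssim A/\sqrt K$. The map $g\mapsto T_g\Pi^\perp T_g^\dagger$ has derivative $Y+Y^\dagger$ and mean at most $I/K$. Maurey–Pisier and Lemma 4 now give
$$\mathbf E\|T_g\Pi^\perp\|^2\lesssim K^{-1/2}.$$
Since $\mathbf E\|T_g\|^2\lesssim1$, Cauchy–Schwarz shows that replacing $T_g$ by $T_g\Pi$ changes the left side of (4) by $O(K^{-1/4})$.

*Large eigenvalues.* Let $f_1,\dots,f_d$ be an orthonormal basis for the range of $\Pi$. The entries of $\Pi T_g^\dagger WT_g\Pi$ have the form $g^\dagger Hg$, with $H=(D_{f_i}\otimes I)^\dagger W(D_{f_l}\otimes I)$. By (3) and $\tau(D_{f_l}^\dagger D_{f_l})\le1$, each entry has variance
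$$\tau(H^\dagger H)/N\le(3/2)^r/N=(3/4)^r/K.$$
The expected Frobenius norm of the centered matrix is therefore at most $d(3/4)^{r/2}K^{-1/2}$. By (5), this is at most $K^{-1/2}$, which proves (4). ∎

#### Decoupling the axes from the perturbation

Fix $\psi_0$ and $\sigma$, and let $y=\sqrt{1-\sigma^2}\,\psi_0$. From now on, $\mu$ is the following *reference process*. At a node $v$ of depth $n-t$, put
$$m_v=\|y_v\|^2+\sigma^2,\qquad a_v^0=\big(\langle y_v,O_iy_v\rangle/m_v\big)_{i=1,2,3},$$
where $O_i$ acts on the first remaining qubit, and draw $u\sim\beta_{\eta_t}(a_v^0)$. This process depends only on $\psi_0$ and $\sigma$.

We have $m_v=1$ at the root, and each step multiplies $m_v$ by $1+u\cdot a^0_v$. At every depth up to $r$, it follows that
$$m_v=1+O(K^{-1/20}),\qquad\text{and in particular }\ \tfrac12\le m_v\le2.\tag{6}$$

Let $\Gamma$ range over the six projectors $(I\pm O_i)/2$ on the first remaining qubit, and define
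$$F_v(x)=\sum_\Gamma\Big(\big|\|\Gamma x\|-2^{-1/2}\big|+|\langle\Gamma y_v,x\rangle|\Big).$$
This function is $O(1)$-Lipschitz. Computing second moments with (1) gives $\mathbf E_gF_v(g_v)\lesssim2^{-t/2}$.

**Lemma 6.** Let $\mathcal G\subseteq\mathbb C^N$ satisfy $\Pr[g\in\mathcal G]\ge3/4$. All but an $\exp(-\Omega(2^{n/5}))$ fraction of $\psi\in\mathrm{Ball}(\psi_0,\sigma)$ can be written, up to phase, as $\psi=y+\sigma(g+h)$, where $g\in\mathcal G$ and the following hold.

(i) At each depth $n-t$ with $k\le t\le n$, we have $\Lambda(\|h_v\|)\lesssim2^{-n/10}$. The *defect* $\delta_v=F_v(g_v)+\|h_v\|$ satisfies $\Lambda(\delta_v)\lesssim2^{-t/10}$.

(ii) $\|T_g^\dagger T_g-M\|\lesssim K^{-1/4}$ and $\|T_y^\dagger T_g\|^2\lesssim K^{-1/4}$.

*Proof.* By Lemma 4, the sum over depths $\sum_t2^{t/10}\Lambda(F_v(g_v))$ has bounded expectation. By Lemma 5, the bounds in (ii) hold in expectation. For the second of them, take $W_v=y_vy_v^\dagger/2$, so that $W=T_yT_y^\dagger/2$ and $b=1/K$. Markov's inequality gives a set $\mathcal G'\subseteq\mathcal G$ of probability at least $1/2$ on which all these bounds hold.

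A uniform state in the ball can be sampled as
$$\psi=\sqrt{1-s^2}\,\psi_0+s\,\frac{g_0^\perp}{\|g_0^\perp\|}.\tag{7}$$
Here $g_0$ is distributed as $g$, the vector $g_0^\perp$ is its component orthogonal to $\psi_0$, and $s$ is independent with $\Pr[s^2\le x\sigma^2]=x^{N-1}$ for $x\in[0,1]$.

Put $\lambda=2^{-2n/5}$. Outside an event of probability $\exp(-\Omega(\lambda^2N))=\exp(-\Omega(2^{n/5}))$,
$$s^2\ge(1-\lambda^2)\sigma^2,\qquad|\langle\psi_0,g_0\rangle|\le\lambda,\qquad\big|\|g_0^\perp\|-1\big|\le\lambda,\qquad\operatorname{dist}(g_0,\mathcal G')<\lambda .$$
The last three statements follow from Gaussian concentration. The first implies $|\sqrt{1-s^2}-\sqrt{1-\sigma^2}|\le\sigma\lambda$ and $|s-\sigma|\le\sigma\lambda$.

Hence $\psi=y+\sigma(g+h)$ with $g\in\mathcal G'$ and $\|h\|\lesssim\lambda$. Lemma 2(a) gives $\Lambda(\|h_v\|)\lesssim(3/2)^{n/2}\lambda\le2^{-n/10}$. ∎

Fix such $\psi$, $g$ and $h$. The *reference test* draws its axes as in $\mu$ and then performs the same final measurement, determined by $\psi_v$, as the real test. If $\psi_v=0$, it accepts.

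**Lemma 7.** For any final measurement determined by $\psi_v$, and any lab state, the rejection probabilities of the real and reference tests differ by $O(K^{-1/20})$.

*Proof.* If $\delta_v\le1$, then $\|\Gamma\psi_v\|^2=\|\Gamma y_v\|^2+\sigma^2/2+O(\delta_v)$ for all six $\Gamma$. By (6), the Bloch vector $a_v$ used by the real test satisfies $|a_v-a_v^0|\lesssim\delta_v$. This bound is trivial when $\delta_v$ is bounded below by a constant.

As long as the two tests are at the same node, couple their axes optimally, and give them the same outcome whenever the axes agree. By Lemmas 1 and 6, they first separate at step $t$ with probability $O(\Lambda(\delta_v)/\eta_t)=O(2^{-t/20})$. Sum over $t>k$. ∎

#### A witness for rejection

We now work at depth $r$. Put $\theta=K^{-1/30}$, and call $v$ *good* if $\delta_v\le\theta$. By (6) and the definition of $F_v$, good nodes satisfy
$$\|\psi_v\|^2=1+O(\theta),\qquad\|g_v\|^2=1+O(\theta),\qquad|\langle g_v,y_v\rangle|\le\theta,\qquad\|h_v\|\le\theta.\tag{8}$$

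Let $\phi\perp\psi$ be a unit vector. At good nodes, write $\phi_v=f(v)\psi_v+\chi_v$ with $\chi_v\perp\psi_v$. At all other nodes, set $f(v)=0$ and $\chi_v=0$. Abbreviating $(f(v)x_v)_v$ by $fx$, we obtain an orthogonal decomposition
$$J\phi=f\psi+\chi+\xi,$$
where $\xi$ is supported on the nodes that are not good. Lemma 6(i) gives $\|\xi\|^2\le\Lambda(\delta_v)/\theta\lesssim\theta^2$.

The reference test rejects $\phi$ with probability at least $R:=\|\chi\|^2$. We bound $R$ from below using the witness
$$\zeta=(I-JJ^\dagger)(fg)=fg-JT_gf.$$

**Lemma 8.** We have $\frac{1-R}2-O(\theta)\le\|\zeta\|^2\lesssim1$, and
$$\langle\zeta,f\psi\rangle=\sigma\|\zeta\|^2+O(\theta),\qquad\langle\zeta,\chi\rangle=-\sigma\|\zeta\|^2+O(\theta).$$

*Proof.* By (8), both $\|f\|^2$ and $\|fg\|^2$ equal $1-R+O(\theta)$. In particular, $\|\zeta\|\le\|fg\|\lesssim1$. Next,
$$0=\langle J\psi,J\phi\rangle=\mathbf E_vf(v)\|\psi_v\|^2+\langle J\psi,\xi\rangle,$$
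so $|\mathbf E_vf|\lesssim\theta$. Lemmas 6(ii) and 2(b) then give
$$\|\zeta\|^2=\|fg\|^2-\|T_gf\|^2\ge\|f\|^2-\langle f,Mf\rangle-O(\theta)\ge\frac{1-R}2-O(\theta).$$

Now expand $f\psi=fy+\sigma fg+\sigma fh$. Since $\zeta$ is an orthogonal projection of $fg$, we have $\langle\zeta,fg\rangle=\|\zeta\|^2$. By (8), $\|fh\|\lesssim\theta$. By (8) and Lemma 6(ii),
$$\langle\zeta,fy\rangle=\mathbf E_v|f(v)|^2\langle g_v,y_v\rangle-\langle T_gf,T_yf\rangle=O(\theta).$$
This proves the first identity. The second follows from $\zeta\perp J\phi$ and $\|\xi\|\lesssim\theta$. ∎

*Proof of Theorem 1.* By Lemma 7, it suffices to show that $R\ge\sigma^2/2-O(\theta)$. This is clear if $R\ge1/2$. Otherwise, Lemma 8 gives $\|\zeta\|^2\ge1/5$.

The vector $R\,f\psi-(1-R)\chi$ has squared norm at most $R^2(1-R)+(1-R)^2R=R(1-R)$. By Lemma 8, its inner product with $\zeta$ is $\sigma\|\zeta\|^2+O(\theta)$. Cauchy–Schwarz yields
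$$R(1-R)\ge\sigma^2\|\zeta\|^2-O(\theta)\ge\frac{\sigma^2(1-R)}2-O(\theta).$$
Dividing by $1-R\ge1/2$ completes the proof. ∎

**Remark 1.** Fix $\sigma<1$ and take $\psi_0=|0^n\rangle$. The first qubit of a typical target is in the state $\operatorname{diag}(1-\sigma^2/2,\sigma^2/2)+o(1)$, so the first axis is equatorial up to $o(1)$. The lab state $\phi\propto(|1\rangle\langle0|\otimes I)\psi$ has fidelity $o(1)$ with $\psi$. After the first measurement, its conditional fidelity is $1-\sigma^2/2+o(1)$. By completeness of the remaining steps, this test has robustness at most $\sigma^2/2+o(1)$.

## 3 An $\Omega(\sigma^2)$-robust algorithm with single-qubit measurements

We use the following result as a subroutine.

**Theorem 3 ([GHO26, Theorem 1]).** Every pure $k$-qubit target has a $1/k$-robust one-copy test that makes adaptive single-qubit measurements and $O(k)$ queries of the kind in Definition 1.

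Running this test in place of the final projection, with $k=O(\log(2/\sigma))$, already gives robustness $\Omega(\sigma^2/\log(2/\sigma))$. This is the same substitution as in [CLSW26]. To remove the logarithm, we add a second subroutine, whose rejection operator is close to $I/2$ in most directions.

**The leave-one-out test.** Let $k\ge2$ and let $x\in\mathbb C^K$ be a nonzero target vector. Choose $\ell\in[k]$ uniformly. Measure the other qubits in order, along axes drawn from $\beta_{1/k}(a)$, where $a$ is the qubit's Bloch vector in the conditional target. Finally, project qubit $\ell$ onto its conditional target.

Let $Q(x)$ be the rejection operator of this test, and set $Q(0)=0$. Then $Q(x)x=0$.

For a vector on $m$ qubits, define $\|x\|_*=2^{m/2}\max_w|\langle w|x\rangle|$, where $w$ ranges over unit product vectors. Summing over a basis of the unmeasured qubits shows that $\|x_w\|\le\|x\|_*$ for a product vector $w$ on any subset of the qubits. If $x$ has i.i.d. $\mathcal{CN}(0,2^{-m})$ entries, then
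$$\Pr[\|x\|_*>2s]\le(5m)^{4m}e^{-s^2}.\tag{9}$$
This is the usual net bound (cf. [GFE09]). By multilinearity, restricting each factor of $w$ to a $1/(2m)$-net of size at most $(5m)^4$ loses at most a factor of $2$.

**Lemma 9.**

(a) For $x\ne0$, we have $\tau\big((I-2Q(x))^2\big)\le1/k$.

(b) If $\|x\|\ge1/2$, then $\|Q(x)-Q(x')\|\lesssim k^2\|x-x'\|_*$ for every $x'$.

*Proof.* (a) We have $I-2Q(x)=\frac1k\sum_\ell H_\ell$, where $H_\ell=\sum_iD_{f_i}\otimes O_i$. Here $O_i$ acts on qubit $\ell$, the operator $D_{f_i}$ refers to the band process on the other qubits, and $(f_1,f_2,f_3)$ is the final unit Bloch vector.

Thus $\tau(PH_\ell)=0$ unless $P$ acts nontrivially on qubit $\ell$. Lemma 2(b) gives $\sum_P2^{|P|-1}|\tau(PH_\ell)|^2\le1$. By Cauchy–Schwarz and $|P|\le2^{|P|-1}$,
$$\tau\Big(\big(\textstyle\sum_\ell H_\ell\big)^2\Big)\le\sum_P|P|\sum_\ell|\tau(PH_\ell)|^2\le k.$$

(b) The claim is trivial for $x'=0$. At every node $w$ of the test for $x$,
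$$\|x_w\|^2\ge(1-1/k)^{k-1}\|x\|^2\ge\frac1{4e},\qquad\|x_w-x'_w\|\le\|x-x'\|_*.$$
So the conditional Bloch vectors of the two targets differ by $O(\|x-x'\|_*)$. Couple the two tests using Lemma 1. On any lab state, each of the $k$ steps separates them with probability $O(k\|x-x'\|_*)$. ∎

*Proof of Theorem 2.* Let $\sigma_0\le1/2$ be a sufficiently small absolute constant, and put
$$k=\big\lceil90\log(1/\min\{\sigma,\sigma_0\})\big\rceil .$$
Then $\theta\le\min\{\sigma,\sigma_0\}^3$. If $k>n/100$, run GHO on all the qubits. Its robustness is $1/n>1/(100k)=\Omega(\sigma^2)$.

Otherwise, perform Step 1 of Section 2.1. On the last $k$ qubits, run either GHO or the leave-one-out test for the conditional target, each with probability $1/2$. This algorithm accepts $\psi$ with certainty and makes $O(n)$ queries.

Its rejection probability is at least $1/(2k)$ times that of the test in Section 2.1. If $\sigma>\sigma_0$, then $k$ is a constant, and Theorem 1 gives robustness at least $\sigma^2/(8k)$. So assume $\sigma\le\sigma_0$. The implicit constants below do not depend on $\sigma_0$.

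Work at depth $r$ of the reference process. By (6), $\|y_v\|\ge1/2$. Put $U_v=I-2Q(y_v)$. These matrices do not depend on $g$, and they satisfy $\|U_v\|\le1$ and $\tau(U_v^2)\le1/k$. We write $U$ for pointwise multiplication by $U_v$, and similarly for other families of matrices.

With probability at least $3/4$, the Gaussian vector $g$ satisfies
$$\Lambda(\|g_v\|_*)\lesssim k,\qquad\Lambda\big(\min\{\|U_vg_v\|,2\}^2\big)\lesssim\frac1k,\qquad\|UJT_g\|^2\lesssim\frac1k.\tag{10}$$
By Markov's inequality, it is enough to check each bound in expectation.

- The first follows from (9) and Lemma 4, since $\|\cdot\|_*$ is $\sqrt K$-Lipschitz.
- The second follows from Lemma 4, since the function is $4$-Lipschitz and has mean at most $\tau(U_v^2)$.
- The third is Lemma 5(b) with $W_v=U_v^2$.

Apply Lemma 6 with $\mathcal G$ the set on which (10) holds. For a unit vector $\phi\perp\psi$, define $f,\chi,\zeta,R$ as before, and put $Q_v=Q(\psi_v)$. The reference version of our algorithm rejects $\phi$ with probability
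$$R'\ge\frac R{2k}+\frac12\langle\chi,Q\chi\rangle .$$

Let $\Delta_v=Q(\psi_v)-Q(y_v)$, so that $\|\Delta_v\|\le1$. Recall that $\psi_v-y_v=\sigma(g_v+h_v)$. Lemma 9(b), Lemma 6(i) and (10) give
$$\Lambda(\|\Delta_v\|)\lesssim k^2\sigma\big(k+\sqrt K\,2^{-n/10}\big)\lesssim k^3\sigma\lesssim\frac1k .$$

The function $f$ is supported on good nodes, where $|f(v)|\lesssim\|\phi_v\|$ and $\|g_v\|\le2$. Also, $\|T_gf\|\lesssim1$. Since $\zeta=fg-JT_gf$, the bounds (10) give $\|U\zeta\|^2\lesssim1/k$. Likewise,
$$\|\Delta\zeta\|^2\lesssim\mathbf E_v\|\Delta_v\|\big(\|\phi_v\|^2+\|(T_gf)_v\|^2\big)\lesssim\frac1k .$$
The identity $I=2Q_v+U_v-2\Delta_v$ now yields
$$|\langle\zeta,\chi\rangle|\le2\|\zeta\|\langle\chi,Q\chi\rangle^{1/2}+\|(U-2\Delta)\zeta\|\sqrt R\lesssim\sqrt{R'} .$$

If $R\ge1/2$, then $R'\ge1/(4k)=\Omega(\sigma^2)$. Otherwise, Lemma 8 gives $|\langle\zeta,\chi\rangle|\ge\sigma/5-O(\sigma^3)$, and again $R'=\Omega(\sigma^2)$. By Lemma 7, the real algorithm rejects with probability at least $R'-O(\sigma^3)$. This is $\Omega(\sigma^2)$ when $\sigma_0$ is small enough. ∎

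## A Typical non-robustness of product-basis tests in a ball

GHO proved that adaptivity is needed for some targets [GHO26, Theorem 2]. We show that it remains necessary after a perturbation.

*Proof of Proposition 1.* Consider the three-qubit states whose amplitudes all have equal modulus in some product basis. They are described by $13$ real parameters: $6$ for the basis and $7$ for the relative phases. The space of three-qubit pure states has dimension $14$, so some state $\omega$ is not of this form. By compactness and the equality case of Cauchy–Schwarz, there is a constant $\kappa\in(0,1)$ with
$$8^{-1/2}\sum_b|\langle b|\omega\rangle|\le\kappa$$
for every product basis $\{|b\rangle\}$. Let $\psi_0=\omega^{\otimes n/3}$.

Sample $\psi=\sqrt{1-s^2}\,\psi_0+s\gamma$ as in (7), with $\gamma=g_0^\perp/\|g_0^\perp\|$, and set $\phi=\sqrt{1-s^2}\,\psi_0-s\gamma$. By (9) and the estimates following (7), outside an event of probability $\exp(-2^{\Omega(n)})$ we have
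$$s=\sigma-o(1),\qquad\|g_0^\perp\|\ge\tfrac12,\qquad|\langle\psi_0,g_0\rangle|\le2^{-2n/5},\qquad\|g_0\|_*\le\kappa^{-n/12}.$$
Since $\langle\psi|\phi\rangle=1-2s^2$, the infidelity is as claimed.

Fix any product basis on at least $5n/6$ qubits, and let $v$ be a uniformly random element of it. We have
$$|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|=2s\sqrt{1-s^2}\,\big(|\psi_0\rangle\langle\gamma|+|\gamma\rangle\langle\psi_0|\big).$$
After the measurement, the trace distance between the two states, including the outcome and the unmeasured qubits, is therefore at most
$$\mathbf E_v\|(\psi_0)_v\|\,\|\gamma_v\|\le2\|g_0\|_*\,\mathbf E_v\|(\psi_0)_v\|+2|\langle\psi_0,g_0\rangle| .$$

The expectation $\mathbf E_v\|(\psi_0)_v\|$ factors over the triples of qubits. Every factor is at most $1$, and a fully measured triple contributes at most $\kappa$. At least $n/6$ triples are fully measured. The trace distance is thus at most $2\kappa^{n/12}+2\cdot2^{-2n/5}=2^{-\Omega(n)}$, and no further measurement can increase it. ∎
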